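\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{On the Eventual Convexity of Probability Constraints\\ with Log-concave Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Pr\'ekopa's theorem, the constraint $\prb[\xi\le h(x)]\ge p$ is convex when the random vector $\xi\in\RR^m$ is log-concave and the components of $h$ are concave. If these components become concave only after a transformation, convexity for large $p$ has been known for particular dependence structures: independence, certain copul\ae, and elliptical symmetry. We prove it for every log-concave vector, and for every vector in Borell's heavy-tailed classes, under a condition on the one-dimensional marginals alone. For power transformations of a log-concave vector, this condition is automatic when the marginals are unbounded above. For the usual log-concave marginals, the constraint is convex as soon as $1-p\le c/\log(em)$, whatever the log-concave joint law. The logarithm cannot be replaced by any smaller power of it. The proofs rest on a sharp first-order test for the concavity of a distribution function, and on an extension of Nazarov's Gaussian inequality to all log-concave vectors. For Student vectors and for convex images of Gaussian vectors with log-concave law, we obtain thresholds that are independent of the dimension.
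\end{abstract}

\section{Introduction}

\subsection{Separable constraints and the role of dependence}

Let $\xi$ be a random vector in $\RR^m$ with distribution function $F$. Let $h\colon C\to\RR^m$ be defined on a convex subset $C$ of a real vector space. We study the probability function and the feasible sets
\begin{equation}\label{eq:prb}
\phi(x):=\prb[\xi\le h(x)]=F(h(x)),\qquad M(p):=\{x\in C:\ \phi(x)\ge p\}.
\end{equation}
Inequalities between vectors are componentwise. The law of $\xi$ may be singular, so two-sided constraints and systems $A\xi\le h(x)$ are included.

There are two classical ways to show that $M(p)$ is convex. The first is due to Pr\'ekopa \cite{Pre95} and Borell \cite{Bor75}. It accepts any log-concave law, and many heavy-tailed ones, but requires the $h_i$ to be concave. The second is due to Henrion and Strugarek \cite{HS08}. It only asks that $h_i^\alpha/\alpha$ be concave for some $\alpha<0$, which allows for exponentials and for reciprocals of convex functions. It yields \emph{eventual convexity}, that is, convexity of $M(p)$ for all $p$ above a threshold $p^*<1$. But it requires the $\xi_i$ to be independent.

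Much of the later work has aimed at relaxing independence. Copul\ae\ with suitable concavity properties are treated in \cite{HS11,vA15}, Archimedean copul\ae\ in \cite{vAO16}, and elliptical laws in \cite{vAM19}. Laguel, van Ackooij, Malick and Ramalho \cite{LAMR22}, whose paper is our starting point, unify these results by means of general transforming functions $G$. Skewed marginals were recently added in \cite{ZL26}, again under independence.

Two difficulties remain. First, the copula theorems assume a concavity property of a function of $m$ variables. For a general log-concave vector, the only such property at hand is Pr\'ekopa's theorem, and it leads back to concave $h_i$. Second, the elliptical thresholds deteriorate quickly with the dimension, as is pointed out in \cite{LAMR22}. For a centered Gaussian vector they take the form $\Phi(\sqrt{m-\alpha})$, where $\Phi$ is the standard normal distribution function. At $m=100$ this means a risk $1-p$ below $10^{-23}$.

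\subsection{Ideas, contributions, and outline}

We show that log-concavity can take the place of independence. The argument combines two facts about $F$: its mixed second derivatives are nonnegative, and each partial derivative $\partial_iF$ is itself log-concave. As a result, the whole Hessian at $z$ is controlled as soon as there is one point $w\le z$ at which \emph{all} partial derivatives are sufficiently larger than at $z$. We find such a point by maximizing a penalized version of $F$ over a box. A second maximization, over a box lying above $z$, bounds the gradient at $z$ in terms of the risk $1-F(z)$.

Our contributions are the following.
\begin{itemize}
\item \emph{Eventual convexity from the marginals.} For every log-concave or Borell-concave vector, a threshold can be computed from the marginal densities (Theorem~\ref{thm:main}). In particular, \eqref{eq:prb} is eventually convex whenever $\xi$ is log-concave with marginals unbounded above and the $h_i$ are $\alpha$-concave for some $\alpha>-\infty$ (Corollary~\ref{cor:power}).

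\item \emph{The cost of dependence is logarithmic.} For marginals such as the normal, gamma, Weibull or logistic ones, a risk of order $1/\log m$ suffices for every log-concave joint law (Theorem~\ref{thm:log}). A risk of order $(\log m)^{-\theta}$ with $\theta<1$ does not suffice in general (Theorem~\ref{thm:lower}).

\item \emph{Two inequalities for distribution functions.} These are a sharp local test for concavity (Proposition~\ref{prop:test}) and a gradient bound valid for all log-concave vectors (Proposition~\ref{prop:naz}).

\item \emph{Dimension-free thresholds.} We obtain them for Student vectors, and for a class that contains Gaussian vectors and sums of exponential variables (Section~\ref{sec:free}).
\end{itemize}
In all the positive results, $\phi$ is moreover concave on $M(p^*)$. Section~\ref{sec:tools} proves the local test, Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:ex} gives examples.

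\subsection{Discussion of related results and tools}

Concavity of some specific distribution functions for large arguments was studied by Pr\'ekopa \cite{Pre01}. In convex geometry, our statements are $L_\alpha$-Brunn--Minkowski inequalities for polyhedra of large measure. Hosle, Kolesnikov and Livshyts \cite{HKL21} proved inequalities of this type for the Gaussian measure and symmetric sets that contain a ball whose radius grows with the dimension. A proof of the logarithmic Brunn--Minkowski conjecture, including the case of even log-concave measures, is given in the recent preprint \cite{OAI26}. In our terms, it concerns symmetric $\xi$, constraints $|\xi_i|\le h_i(x)$ and $\alpha\ge0$, at every level $p$. We assume no symmetry and allow $\alpha<0$, and we use neither of these results.

The linear algebra in Lemma~\ref{lem:compare} is the classical positive-vector criterion for M-matrices \cite{BP94}. Finding a point with prescribed gradient by maximization goes back to Minkowski's construction of polytopes with given facet areas \cite{Sch14}. Proposition~\ref{prop:naz} extends Nazarov's bound on the Gaussian perimeter of polyhedra \cite{Naz03,CCK17}, by a different proof.

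\section{Generalized concavity of multivariate distribution functions}\label{sec:tools}

Throughout the paper, no $\xi_i$ is almost surely constant, and
\[
p_0:=\max_{1\le i\le m}\prb[\xi_i\le0]<1 .
\]
The second assumption is harmless for positive $h_i$, since a row with $\xi_i\le0$ almost surely can then be deleted. Note that $F(z)>p_0$ forces $z\in(0,\infty)^m$.

\subsection{Convex measures}

For $\nu\in(0,\infty]$, we write $\xi\in\B_\nu$ if $\xi$ has a density on the affine hull of its support, of dimension $d$ say, of the form
\[
V^{-(d+\nu)}\ \text{ with $V>0$ convex}\quad(\nu<\infty),\qquad\qquad e^{-V}\ \text{ with $V$ convex}\quad(\nu=\infty).
\]
Here $V$ may take the value $+\infty$. Thus $\B_\infty$ consists of the log-concave vectors, and $\B_\nu$ contains the Student vectors with $\nu$ degrees of freedom. We use the following classical facts \cite{Bor75,BL76,Pre95}.
\begin{itemize}
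\item[(F1)] The class $\B_\nu$ is stable under affine maps, and $\B_\infty$ is stable under independent sums. In particular, each $\xi_i$ has a unimodal density $f_i$, which we take left-continuous, and $F$ is continuous.
\item[(F2)] The function $W:=F^{-1/\nu}$ is convex. For $\nu=\infty$ this reads: $W:=-\log F$ is convex. In that case the functions $H_i(t):=-\log\prb[\xi_i>t]$ are convex too.
\item[(F3)] If $g(z,y)^{-1/N}$ is jointly convex, with $y\in\RR^k$ and $N>k$, then $(\int g(z,y)\,dy)^{-1/(N-k)}$ is convex in $z$. If $g$ is log-concave, so is $\int g(z,y)\,dy$.
\end{itemize}
When $F(z)>0$, it follows from (F2) that the left derivative
\[
DF(z;v):=\lim_{t\downarrow0}\frac{F(z)-F(z-tv)}{t},\qquad v\in\RR^m_+,
\]
exists and is sublinear and nondecreasing in $v$. The union bound gives
\begin{equation}\label{eq:union}
DF(z;v)\le\sum_{i=1}^m v_if_i(z_i).
\end{equation}

We call $\xi$ \emph{smooth} if it has a positive $C^1$ density $f$ on $\RR^m$ with $f(u)+|\nabla f(u)|=O(|u|^{-m-a})$ at infinity, for some $a>0$. Then
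\begin{equation}\label{eq:partial}
\partial_iF(z)=\int_{\{y\ge0,\ y_i=0\}}f(z-y)\,dy>0 ,
\end{equation}
the function $F$ is $C^2$, and $\partial_{ij}F\ge0$ for $i\ne j$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Every $\xi\in\B_\nu$ is the limit in law of smooth vectors in $\B_\nu$. Their distribution functions $F_n$ converge uniformly to $F$.
\end{lemma}

\begin{proof}
For $\nu=\infty$, add $Z/n$, where $Z$ is an independent standard Gaussian vector.

Let $\nu<\infty$, and let $E$ be the affine hull of the support. If $d<m$, consider the density proportional to $(V(u)+n|u'|)^{-(m+\nu)}$, where $u\in E$ and $u'$ is orthogonal to $E$. Its $u$-marginal is the law of $\xi$, and $u'\to0$ in probability. So we may assume that $d=m$, and that $V$ is lower semicontinuous.

Convexity and integrability imply $V(u)\ge c(1+|u|)$ for some $c>0$. For $n\ge c$, the functions $V_n(u)=\inf_y\{V(y)+n|u-y|\}$ are convex and $n$-Lipschitz, satisfy the same lower bound, and increase to $V$. Convolving $V_n$ with an even mollifier of radius $n^{-2}$ increases it by at most $1/n$. The resulting normalized densities are smooth in our sense, and they converge in $L^1$ by dominated convergence.

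In both cases $F_n\to F$ uniformly, because $F$ is continuous.
\end{proof}

\subsection{Transforms and thresholds}

A \emph{transform} is a $C^2$ function $G\colon(0,\infty)\to\RR$ with $G'>0$. Following \cite{LAMR22}, we call $h\colon C\to\RR$ \emph{$G$-concave} if
\[
h(\lambda x+(1-\lambda)y)\ge G^{-1}\big(\lambda G(h(x))+(1-\lambda)G(h(y))\big),\qquad\lambda\in[0,1].
\]
We require this only when $h(x)>0$ and $h(y)>0$. The choices $G_\alpha(t)=t^\alpha/\alpha$ and $G_0=\log$ define \emph{$\alpha$-concavity}. We always take $\alpha<1$.

Given transforms $G_1,\dots,G_m$, we write $G(z)=(G_1(z_1),\dots,G_m(z_m))$ and $\omega_i=-G_i''/G_i'$. For smooth $\xi$, the chain rule shows that the Hessian of $F\circ G^{-1}$ at $G(z)$ is negative semidefinite if and only if
\begin{equation}\label{eq:hess}
\nabla^2F(z)+\diag\big(\omega_i(z_i)\,\partial_iF(z)\big)\preceq0 .
\end{equation}

\begin{definition}[Threshold]
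A level $p^*\in(p_0,1)$ is a \emph{threshold} for $(\xi,G)$ if, for every convex $C$ and all $G_i$-concave functions $h_i$, the set $M(p^*)$ is convex and $\phi$ is concave on it. We write $(\xi,\alpha)$ when all the $G_i$ equal $G_\alpha$.
\end{definition}

If $p^*$ is a threshold, then $M(p)$ is convex for every $p\ge p^*$. The set $\{(x,p):\phi(x)\ge p\ge p^*\}$ is also convex, so $p$ may itself be a decision variable.

\begin{lemma}[From local to global]\label{lem:global}
Let $\xi\in\B_\nu$ and $p^*\in(p_0,1)$. Suppose that $F\circ G^{-1}$ is concave near $G(z)$ whenever $F(z)>p^*$. Then $p^*$ is a threshold.
\end{lemma}

\begin{proof}
The function $\tilde F=F\circ G^{-1}$ is continuous and nondecreasing on an open box. The open set $\Omega=\{\tilde F>p^*\}$ is connected, since any two of its points are joined within $\Omega$ to their componentwise maximum.

Consider the pairs $(y,y')\in\Omega^2$ whose segment lies in $\Omega$. They form a nonempty open set. On such a segment $\tilde F$ is concave, hence at least $\min\{\tilde F(y),\tilde F(y')\}$, so this set of pairs is also closed in $\Omega^2$. Therefore $\Omega$ is convex and $\tilde F$ is concave on it.

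If $F(z)=p^*$, then $t\mapsto W(z+t(1,\dots,1))$ is convex, nonincreasing and nonconstant on $[0,\infty)$. Hence $F(z+t(1,\dots,1))>p^*$ for all $t>0$. By continuity,
\[
\tilde F(\lambda y+(1-\lambda)y')\ge\lambda\tilde F(y)+(1-\lambda)\tilde F(y')\qquad\text{whenever }\tilde F(y),\tilde F(y')\ge p^*.
\]
For $x,x'\in M(p^*)$, take $y=G(h(x))$ and $y'=G(h(x'))$. Since the $h_i$ are $G_i$-concave and $F$ is nondecreasing, the left-hand side is at most $\phi(\lambda x+(1-\lambda)x')$.
\end{proof}

\subsection{A first-order test for concavity}

Define the nondecreasing functions
\[
e_\nu(s)=\Big(1-\frac{s}{\nu+1}\Big)^{-(\nu+1)}\quad(s<\nu+1),\qquad e_\infty(s)=e^s,
\]
with $e_\nu(s)=+\infty$ for $s\ge\nu+1$.

\begin{lemma}[Comparison of two gradients]\label{lem:compare}
Let $\xi\in\B_\nu$ be smooth, let $z\in(0,\infty)^m$, and let $w=z-b$ with $b\ge0$. If
\begin{equation}\label{eq:dominate}
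\partial_iF(w)>e_\nu\big(\omega_i(z_i)\,b_i\big)\,\partial_iF(z)\qquad\text{for all }i,
\end{equation}
then \eqref{eq:hess} holds at $z$.
\end{lemma}

\begin{proof}
By \eqref{eq:partial} and (F3), the function $(\partial_iF)^{-1/(\nu+1)}$ is convex. For $\nu=\infty$, the function $-\log\partial_iF$ is convex. The tangent inequality at $z$ reads
\[
\partial_iF(w)\le e_\nu\Big(-\frac{(\nabla^2F(z)\,b)_i}{\partial_iF(z)}\Big)\,\partial_iF(z).
\]
Let $A$ be the negative of the matrix in \eqref{eq:hess}. Comparing the last display with \eqref{eq:dominate} gives $(Ab)_i>0$ for all $i$.

The off-diagonal entries of $A$ are nonpositive, so $b_i=0$ would imply $(Ab)_i\le0$. Hence every $b_i$ is positive. For any $a\in\RR^m$, we then have
\[
a^{\mathsf T}Aa=\sum_i\frac{(Ab)_i}{b_i}\,a_i^2-\sum_{i<j}A_{ij}\,b_ib_j\Big(\frac{a_i}{b_i}-\frac{a_j}{b_j}\Big)^2\ge0 .\qedhere
\]
\end{proof}

From now on we assume that $t\,\omega_i(t)<\nu+1$ for all $t>0$. This is no restriction when $\nu=\infty$. The functions
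\[
v_i(t):=\int_0^te_\nu\big(\omega_i(t)\,s\big)\,ds
\]
are then finite, positive and continuous. We write $v(z)=(v_1(z_1),\dots,v_m(z_m))$.

For $G_i=G_\alpha$ we have $\omega_i(t)=(1-\alpha)/t$, so the assumption means $\alpha>-\nu$. In that case $v_i(t)=K_{\nu,\alpha}\,t$, where
\begin{equation}\label{eq:K}
K_{\nu,\alpha}=\frac{\nu+1}{\nu(1-\alpha)}\Big[\Big(\frac{\nu+1}{\nu+\alpha}\Big)^{\nu}-1\Big],\qquad
K_{\infty,\alpha}=\frac{e^{1-\alpha}-1}{1-\alpha}.
\end{equation}

\begin{proposition}[Concavity test]\label{prop:test}
Let $\xi\in\B_\nu$ and $z\in(0,\infty)^m$. If $F(z)>p_0$ and
\begin{equation}\label{eq:test}
DF\big(z;v(z)\big)<F(z)-p_0,
\end{equation}
then $F\circ G^{-1}$ is concave near $G(z)$.
\end{proposition}

\begin{proof}
\emph{Smooth case.} We show that \eqref{eq:test} implies \eqref{eq:hess}. Put $c_i=\omega_i(z_i)$, and choose $\theta>1$ with $\theta\,\nabla F(z)\cdot v(z)<F(z)-p_0$. On the box $[0,z]$, consider
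\[
J(w)=F(w)-\theta\sum_{i=1}^m\partial_iF(z)\int_0^{w_i}e_\nu\big((z_i-s)\,c_i\big)\,ds .
\]
We have $J(z)>p_0$. If some $w_i$ vanishes, then $J(w)\le F(w)\le p_0$. So a maximizer $w$ of $J$ has positive coordinates. Each coordinate can be decreased within the box, and therefore $\partial_iJ(w)\ge0$ for all $i$. This says that
\[
\partial_iF(w)\ge\theta\,e_\nu\big((z_i-w_i)\,c_i\big)\,\partial_iF(z),
\]
and Lemma~\ref{lem:compare} gives \eqref{eq:hess}.

\emph{General case.} Take $F_n$ from Lemma~\ref{lem:smooth}, with the associated functions $W_n$ and levels $p_{0,n}\to p_0$. Let $z^n\to z$. For small $t>0$, convexity gives
\[
-\nabla W_n(z^n)\cdot v(z^n)\le\frac{W_n(z^n-tv(z^n))-W_n(z^n)}{t}\ \longrightarrow\ \frac{W(z-tv(z))-W(z)}{t}.
\]
Letting $t\downarrow0$, we obtain $\limsup_n\nabla F_n(z^n)\cdot v(z^n)\le DF(z;v(z))$. The same holds along subsequences. Hence there is an open box $Q\ni z$ such that, for all large $n$, the function $F_n$ satisfies \eqref{eq:test} throughout $Q$. By the smooth case, $F_n\circ G^{-1}$ is concave on the box $G(Q)$, and so is its limit.
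\end{proof}

\begin{remark}[Sharpness of the test]
Let $m=1$, let $\xi$ be standard exponential, and let $G=G_\alpha$. Then \eqref{eq:test} reads $K_{\infty,\alpha}<(e^z-1)/z$, that is, $z>1-\alpha$. These are exactly the points near which $F\circ G_\alpha^{-1}$ is concave.
\end{remark}

\section{Eventual convexity for general dependence structures}\label{sec:main}

To obtain a threshold, it remains to bound the left-hand side of \eqref{eq:test} when $F(z)$ is close to~$1$. Section~\ref{sec:marg} does so in full generality. Section~\ref{sec:log} gives a much better bound for log-concave vectors, and Section~\ref{sec:lower} shows that little more is possible.

\subsection{Thresholds computed from the marginals}\label{sec:marg}

\begin{theorem}[Eventual convexity for convex measures]\label{thm:main}
Let $\xi\in\B_\nu$ with $\nu\in(0,\infty]$, and let $G_1,\dots,G_m$ be transforms with $t\,\omega_i(t)<\nu+1$. Every $p^*\in(p_0,1)$ such that
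\begin{equation}\label{eq:marg}
\sum_{i=1}^m\sup\big\{v_i(t)f_i(t):\ \prb[\xi_i\le t]>p^*\big\}\le p^*-p_0
\end{equation}
is a threshold for $(\xi,G)$. Such a $p^*$ exists if, for each $i$, the product $v_i(t)f_i(t)$ tends to $0$ as $t$ increases to the right end of the support of $\xi_i$.
\end{theorem}

\begin{proof}
If $F(z)>p^*$, then $\prb[\xi_i\le z_i]>p^*$ for all $i$. By \eqref{eq:union} and \eqref{eq:marg},
\[
DF(z;v(z))\le p^*-p_0<F(z)-p_0 .
\]
Proposition~\ref{prop:test} and Lemma~\ref{lem:global} give the first assertion. Under the last assumption, the left-hand side of \eqref{eq:marg} tends to $0$ as $p^*\uparrow1$, while the right-hand side tends to $1-p_0>0$.
\end{proof}

\begin{corollary}[Power transforms]\label{cor:power}
Let $\xi\in\B_\nu$. Suppose that each $\xi_i$ is unbounded above, or has a density that tends to $0$ at the right end of its support. Then $(\xi,\alpha)$ has a threshold for every $\alpha\in(-\nu,1)$. For log-concave $\xi$, this covers every $\alpha<1$.
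\end{corollary}

\begin{proof}
Here $v_i(t)=K_{\nu,\alpha}t$. If $\xi_i$ is unbounded above, then $f_i$ is eventually nonincreasing, so $tf_i(t)\le2\,\prb[\xi_i>t/2]$ for large $t$, and this tends to $0$. The other case is immediate.
\end{proof}

Example~\ref{ex:needed} shows that neither the condition on the densities nor the condition $\alpha>-\nu$ can be dropped.

\subsection{Log-concave vectors in high dimension}\label{sec:log}

Condition \eqref{eq:marg} loses a factor $m$ through the union bound. The next inequality replaces this factor by a logarithm. For $\delta\in(0,1)$, let $q_i(\delta)$ be the number with $\prb[\xi_i>q_i(\delta)]=\delta$.

\begin{proposition}[Gradient bound for log-concave vectors]\label{prop:naz}
Let $\xi$ be log-concave, let $z\in\RR^m$ satisfy $\epsilon:=1-F(z)\in(0,1)$, and let $0<\delta\le\epsilon$. Put $d_i=\max\{q_i(\delta)-z_i,0\}$. Then
\[
DF(z;d)\le2\,\epsilon\,\log\frac{2m\epsilon}{\delta}.
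\]
\end{proposition}

\begin{proof}
\emph{Smooth case.} Set
\[
\eta=\frac{\delta}{2m},\qquad\Lambda=\log\frac{\epsilon}{\eta}\ge\log2,\qquad\ell_i=\max\{q_i(\eta)-z_i,0\}.
\]
Let $w=z+b$ maximize
\[
J(w)=F(w)-\eta\sum_{i:\,\ell_i>0}\frac{w_i-z_i}{\ell_i}
\]
over the box $[z,z+\ell]$. Then $F(w)\ge J(w)\ge J(z+\ell)\ge1-2m\eta=1-\delta$. Hence $w_i\ge q_i(\delta)$ for all $i$, and so $b\ge d$.

Fix $i$ with $b_i>0$. Then $\ell_i>0$, and optimality of $w$ gives $\partial_iF(w)\ge\eta/\ell_i$. The number $\epsilon_i=\prb[\xi_i>z_i]$ lies in $(\eta,\epsilon]$. Since $H_i$ is convex,
\[
\partial_iF(z)\le f_i(z_i)=\epsilon_iH_i'(z_i)\le\epsilon_i\,\frac{H_i(z_i+\ell_i)-H_i(z_i)}{\ell_i}=\frac{\epsilon_i\log(\epsilon_i/\eta)}{\ell_i}\le\frac{\epsilon\Lambda}{\ell_i}.
\]
Put $a=2\Lambda-1>0$. Using $\Lambda\le e^{\Lambda-1}$, we get
\[
\frac{\partial_iF(w)}{\partial_iF(z)}\ge\frac{e^{-\Lambda}}{\Lambda}\ge e^{-a}.
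\]
As $\partial_iF$ is log-concave, it follows that $\partial_iF(z+tb)\ge e^{-at}\partial_iF(z)$ for $t\in[0,1]$.

We multiply by $b_i$, sum over $i$ and integrate in $t$:
\[
\epsilon\ge F(w)-F(z)\ge\frac{1-e^{-a}}{a}\,\nabla F(z)\cdot b\ge\frac{\nabla F(z)\cdot d}{1+a}=\frac{\nabla F(z)\cdot d}{2\Lambda}.
\]
This is the claim.

\emph{General case.} Fix $\delta'<\delta$ and a small $t>0$. Put $z'=z-td$ and $\epsilon_n=1-F_n(z')$, with $F_n$ as in Lemma~\ref{lem:smooth}. For large $n$ we have $\delta'\le\epsilon_n$, and the upper $\delta'$-quantiles of the marginals of $F_n$ exceed the $q_i(\delta)$. The smooth case at $z'$ and the concavity of $\log F_n$ then give
\[
\frac{\log F_n(z)-\log F_n(z')}{t}\le\frac{\nabla F_n(z')\cdot d}{F_n(z')}\le\frac{2\epsilon_n\log(2m\epsilon_n/\delta')}{F_n(z')}.
\]
Let $n\to\infty$, then $t\downarrow0$, and finally $\delta'\uparrow\delta$.
\end{proof}

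\begin{remark}[Nazarov's inequality]
Let $m\ge2$, and let $\xi$ be log-concave with standard normal marginals. The indices with $z_i>q_i(1/m)$ contribute $O(\sqrt{\log m})$ to $DF(z;(1,\dots,1))$, by \eqref{eq:union}. So do the other indices, by Proposition~\ref{prop:naz} with $\delta=m^{-4}$, since $d_i\ge c\sqrt{\log m}$ for them. Thus the density of $\max_i\xi_i$ is $O(\sqrt{\log m})$. For jointly Gaussian vectors, this is Nazarov's inequality \cite{Naz03,CCK17}.
\end{remark}

We now assume that the marginals are unbounded above and that, for some $L\ge1$,
\begin{equation}\label{eq:L}
t\,H_i'(t)\le L\,H_i(t)\qquad\text{whenever }H_i(t)\ge1,\quad i=1,\dots,m.
\end{equation}
By convexity, $tH_i'(t)\le H_i(2t)$. So a suitable $L$ exists as soon as $H_i(2t)=O(H_i(t))$ at infinity. This is the case for normal, logistic, Laplace and log-concave gamma marginals. For a Weibull marginal of shape $k\ge1$, one can take $L=k$.

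\begin{theorem}[Logarithmic threshold]\label{thm:log}
Let $\xi$ be log-concave, with marginals that are unbounded above and satisfy \eqref{eq:L}. Let $\alpha<1$. If $\epsilon^*\in(0,1/e]$ satisfies
\begin{equation}\label{eq:log}
\epsilon^*\Big(1+9L\,\frac{e^{1-\alpha}-1}{1-\alpha}\,\log\frac{m}{\epsilon^*}\Big)\le1-p_0,
\end{equation}
then $1-\epsilon^*$ is a threshold for $(\xi,\alpha)$. In particular,
\[
p^*=1-\frac{c}{\log(em)}
\]
is a threshold, where $c>0$ depends only on $L$, $\alpha$ and $p_0$.
\end{theorem}

\begin{proof}
Let $F(z)=1-\epsilon$ with $\epsilon<\epsilon^*$. Then $\epsilon>0$, $z\in(0,\infty)^m$, and $H_i(z_i)\ge1$ for all $i$. Put $\Lambda=\log(m/\epsilon)\ge1$. We apply Proposition~\ref{prop:naz} with $\delta=(\epsilon/m)^3$ and obtain
\[
DF(z;d)\le2\epsilon\log(2m^4/\epsilon^2)\le8\epsilon\Lambda .
\]

Let $I$ be the set of indices with $z_i>Ld_i$. For $i\in I$ we have $q_i(\delta)<(1+1/L)z_i$. By \eqref{eq:L}, the function $H_i(t)/t^L$ is nonincreasing on $[z_i,\infty)$. Therefore
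\[
3\Lambda=H_i(q_i(\delta))\le(1+1/L)^LH_i(z_i)\le3H_i(z_i).
\]
Since $se^{-s}$ decreases on $[1,\infty)$, condition \eqref{eq:L} now gives
\[
z_if_i(z_i)\le L\,H_i(z_i)\,e^{-H_i(z_i)}\le L\Lambda\epsilon/m\qquad(i\in I).
\]
By monotonicity and sublinearity of $DF(z;\cdot)$, together with \eqref{eq:union},
\[
DF(z;z)\le L\,DF(z;d)+\sum_{i\in I}z_if_i(z_i)\le9L\,\epsilon\log(m/\epsilon).
\]
The right-hand side is increasing in $\epsilon\in(0,1/e]$, and $v(z)=K_{\infty,\alpha}z$. So \eqref{eq:log} implies \eqref{eq:test}. Proposition~\ref{prop:test} and Lemma~\ref{lem:global} show that $1-\epsilon^*$ is a threshold.

Finally, let $\epsilon^*=c/\log(em)$ with $c\le1/e$. The left-hand side of \eqref{eq:log} is then at most $c+9LK_{\infty,\alpha}\,c\,(2+\log(1/c))$, which tends to $0$ with $c$.
\end{proof}

For instance, take Rayleigh marginals ($L=2$, $p_0=0$) and log-concave $h_i$ ($\alpha=0$). Whatever the log-concave joint law, $0.997$ is a threshold for $m=100$, and $0.9985$ is a threshold for $m=10^6$.

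\begin{remark}[Large means]
Power means of order $\alpha<1$ are superadditive. So if $h_i$ is $\alpha$-concave and $l_i\ge0$, then $h_i-l_i$ is $\alpha$-concave in our sense. Our results can therefore be applied to $\xi-l$, and large positive means need not affect the constants.
\end{remark}

\subsection{The logarithm cannot be avoided}\label{sec:lower}

For independent components with a given marginal law, the threshold of \cite{HS08} does not depend on $m$. For general log-concave dependence this fails, even if one asks only for convexity of $M(p)$.

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Let $\theta\in(0,1)$ and $\alpha<1$. There is a log-concave law $\mu$ on $\RR$, unbounded above and satisfying \eqref{eq:L}, with the following property. For every sufficiently large even $m$, there are a log-concave vector $\xi\in\RR^m$ with all marginals equal to $\mu$, and positive $\alpha$-concave functions $h_i$ of two variables, such that $M(p)$ is nonconvex for every
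\[
p\in\big[\tfrac12,\ 1-(\log m)^{-\theta}\big].
\]
\end{theorem}

\begin{proof}
Choose $k\ge2$ with $\theta<1-1/k$, and write $m=2n$. Take independent variables $U$ and $\eta_j^\pm$, $j=1,\dots,n$, with $U$ uniform on $[-1,1]$ and $\prb[\eta_j^\pm>t]=e^{-t^k}$ for $t\ge0$. Let $\xi$ have the components $U+\eta_j^+$ and $-U+\eta_j^-$. This vector is log-concave. Its marginals share a law $\mu$ that does not depend on $m$. For $t\ge1$ we have $(t-1)^k\le H_i(t)\le(t+1)^k$, so \eqref{eq:L} holds.

Set $N^\pm=\max_j\eta_j^\pm$, $a=(\log n)^{1/k}$ and $\delta=\frac14(\log m)^{-\theta}$. Then
\[
\prb[N^\pm>a+\delta]\le ne^{-(a+\delta)^k}\le e^{-\delta a^{k-1}},\qquad
\prb[N^\pm<a-\delta]\le\exp\big(-ne^{-(a-\delta)^k}\big)\le e^{-\delta a^{k-1}}.
\]
So the event $E=\{|N^+-a|\le\delta,\ |N^--a|\le\delta\}$ fails with probability at most $\rho:=4e^{-\delta a^{k-1}}$. The quantity $\delta a^{k-1}$ grows like a positive power of $\log m$, and hence $\rho=o(\delta^2/a)$.

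Put $\bar a=\mathbb E[N^\pm\mid E]\in[a-\delta,a+\delta]$, and
\[
\Gamma(s,t)=\prb[U+N^+\le s,\ -U+N^-\le t].
\]
Let $s,t\in S:=[a+\delta,\,a+1-\delta]$. On $E$, both $s-N^+$ and $t-N^-$ lie in $[0,1]$. Integrating first in $U$, we get
\begin{equation}\label{eq:flat}
\Big|\Gamma(s,t)-\Big(\frac{s+t}{2}-\bar a\Big)\Big|\le\rho .
\end{equation}

Take $h_i(x)=G_\alpha^{-1}(x_1)$ on the first block of components and $h_i(x)=G_\alpha^{-1}(x_2)$ on the second, with $x\in G_\alpha((0,\infty))^2$. Let $p\in[\frac12,1-4\delta]$ and $s=\bar a+p+\rho$. For large $m$, we have $s\pm\delta\in S$. By \eqref{eq:flat}, the two points
\[
\big(G_\alpha(s+\delta),\,G_\alpha(s-\delta)\big)\qquad\text{and}\qquad\big(G_\alpha(s-\delta),\,G_\alpha(s+\delta)\big)
\]
belong to $M(p)$. At their midpoint, all the $h_i$ equal the power mean $s'\in S$ of order $\alpha$ of $s+\delta$ and $s-\delta$. Taylor's formula gives, uniformly in $p$,
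\[
s'=s-(1-\alpha+o(1))\,\frac{\delta^2}{2a}.
\]
By \eqref{eq:flat} again, $\Gamma(s',s')\le p+2\rho-(s-s')<p$ for large $m$. The midpoint is therefore not in $M(p)$.
\end{proof}

\section{Selected examples}\label{sec:ex}

\subsection{Examples with dimension-free thresholds}\label{sec:free}

The logarithm disappears when $\xi$ has more structure. The two thresholds below depend neither on $m$ nor on the correlations.

\begin{proposition}[Student vectors]
Let $\xi$ be a centered Student vector with $\nu>0$ degrees of freedom and any scale matrix, and let $\alpha\in(-\nu,1)$. With $K_{\nu,\alpha}$ as in \eqref{eq:K},
\[
p^*=1-\frac{1}{2(1+\nu K_{\nu,\alpha})}
\]
is a threshold for $(\xi,\alpha)$.
\end{proposition}

\begin{proof}
We have $\xi\in\B_\nu$ and $p_0=\frac12$. Write $\xi=Y/S$, where $Y$ is centered Gaussian and $\nu S^2$ is an independent $\chi^2_\nu$ variable. For $z\in(0,\infty)^m$ and $t>0$,
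\[
1-F(tz)=\prb\Big[S<\frac1t\max_i\frac{Y_i}{z_i}\Big].
\]
The function $s^{-\nu}\,\prb[S<s]$ is proportional to $\int_0^1u^{\nu-1}e^{-\nu s^2u^2/2}\,du$, so it decreases on $(0,\infty)$. Hence $1-F(tz)\le t^{-\nu}(1-F(z))$ for $t<1$. This gives $DF(z;z)\le\nu(1-F(z))$.

Thus \eqref{eq:test} holds as soon as $\nu K_{\nu,\alpha}(1-F(z))<F(z)-\frac12$, that is, as soon as $F(z)>p^*$. We conclude by Proposition~\ref{prop:test} and Lemma~\ref{lem:global}.
\end{proof}

For $\nu=4$, the level $0.940$ is thus a threshold for $\alpha=0$, and $0.972$ is a threshold for $\alpha=-1$.

The next result uses Ehrhard's inequality \cite{Ehr83}. It states that, for the standard Gaussian measure $\gamma$, convex sets $A,B$ of positive measure and $\lambda\in[0,1]$,
\[
\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\,\Phi^{-1}(\gamma(A))+(1-\lambda)\,\Phi^{-1}(\gamma(B)).
\]

\begin{proposition}[Convex images of Gaussian vectors]\label{prop:probit}
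Let $\xi$ be log-concave, with $\xi_i=\psi_i(Z)$ for a standard Gaussian vector $Z$ and convex functions $\psi_i$. Put $r_0=\max\{0,\Phi^{-1}(p_0)\}$. For every $\alpha<1$,
\[
p^*=\Phi\Big(\sqrt{r_0^2+2(1-\alpha)}\Big)
\]
is a threshold for $(\xi,\alpha)$.
\end{proposition}

\begin{proof}
Suppose first that $\xi$ is smooth. By Ehrhard's inequality, $\Psi=\Phi^{-1}\circ F$ is concave. Let $F(z)>p^*$ and $r=\Psi(z)$. Choose $r_1>r_0$ with $r^2-r_1^2>2(1-\alpha)$, and put $c=\nabla\Psi(z)$, which has positive coordinates.

Let $w=z-b$ minimize $c\cdot w$ over $\{w\le z:\Psi(w)\ge r_1\}$. This set is convex and compact, lies in $(0,\infty)^m$, and satisfies Slater's condition. So there are multipliers $\tau\ge0$ and $\mu\in\RR^m_+$ with
\[
\tau\,\nabla\Psi(w)=c+\mu,\qquad\mu\cdot b=0,\qquad\tau\,(\Psi(w)-r_1)=0 .
\]
The first relation forces $\tau>0$, so $\Psi(w)=r_1$ and $b\ne0$. By concavity,
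\[
0<\tau\,\nabla\Psi(w)\cdot b=\nabla\Psi(z)\cdot b\le\nabla\Psi(w)\cdot b .
\]
Hence $\tau\le1$ and $\nabla\Psi(w)\ge\nabla\Psi(z)$. It follows that
\[
\partial_iF(w)\ge e^{(r^2-r_1^2)/2}\,\partial_iF(z)>e^{(1-\alpha)b_i/z_i}\,\partial_iF(z),
\]
and Lemma~\ref{lem:compare} gives \eqref{eq:hess}.

In general, adding a small independent Gaussian vector preserves the hypotheses and makes $\xi$ smooth. Local concavity on $\{F>p^*\}$ passes to the limit, and Lemma~\ref{lem:global} applies.
\end{proof}

\begin{example}[Multivariate gamma vectors]
Let $\xi=A\eta$, where the matrix $A$ has nonnegative entries and no zero row, and the $\eta_j$ are independent gamma variables with shapes in $\{1,\frac32,2,\dots\}$. Vectors of this type were introduced for streamflow data in \cite{PS78}. Each $\eta_j$ is log-concave and is a multiple of a sum of squared Gaussian variables. By Proposition~\ref{prop:probit}, $\Phi(\sqrt{2(1-\alpha)})$ is a threshold. It is below $0.922$ for $\alpha=0$ and below $0.978$ for $\alpha=-1$. The same values apply to all centered Gaussian vectors.\hfill\qedsymbol
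\end{example}

\subsection{Examples with other transforms, and limiting cases}

\begin{example}[Exponential transforms]
Let $\xi$ be log-concave with gamma marginals of rates $\lambda_i$, and let $G_i(t)=-e^{-r_it}$ with $r_i>0$. Then $v_i(t)=(e^{r_it}-1)/r_i$. Theorem~\ref{thm:main} gives a threshold when $r_i<\lambda_i$ for all $i$. For $r_1>\lambda_1$ there is none even when $m=1$, because $e^{r_1t}f_1(t)$ is then increasing.\hfill\qedsymbol
\end{example}

\begin{example}[Gaussian copula with heavy-tailed marginals]
Let $\zeta_i=T_i(\xi_i)$, where the $T_i$ are $C^2$ with $T_i'>0$. The constraint $\zeta\le h(x)$ becomes $\xi_i\le T_i^{-1}(h_i(x))$, and the transform $G_i$ becomes $G_i\circ T_i$. So Theorem~\ref{thm:main} also applies to vectors that merely share the copula of some $\xi\in\B_\nu$.

Take any Gaussian copula, and $\alpha$-concave $h_i$ with $\alpha<0$ and values in the range of $T_i$. For lognormal marginals, $T_i(t)=e^{\sigma_it}$, we find $\omega_i=|\alpha|\sigma_i$, so a threshold exists for every $\alpha$. For Pareto marginals of index $a$, $T_i=(1-\Phi)^{-1/a}$, we find $\omega_i(t)=|\alpha|t/a+O(1/t)$, so a threshold exists when $|\alpha|<a/2$.\hfill\qedsymbol
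\end{example}

\begin{example}[The hypotheses of Corollary~\ref{cor:power} are needed]\label{ex:needed}
Let $T$ be symmetric with density $f$, and suppose that $t^{1-\alpha}f(t)$ is strictly increasing on the positive part $(0,\bar t)$ of its support. Take $\xi=(T,-T)$ and $h_i(x)=G_\alpha^{-1}(x_i)$, with $x\in G_\alpha((0,\bar t))^2$. Then $\phi(x)=g(x_1)+g(x_2)-1$, where $g(s)=\prb[T\le G_\alpha^{-1}(s)]$ is increasing and strictly convex.

Given $p\in(0,1)$, choose $s$ with $2g(s)-1=p$. For small $u>0$, we have $\phi>p$ at the two points $(s\pm u,s\mp u)$. After a slight decrease of $s$, both points are still in $M(p)$, but their midpoint is not. So $M(p)$ is nonconvex at every level $p\in(0,1)$.

This applies to a uniform $T$ with any $\alpha<1$, and to a Student $T$ with $\nu$ degrees of freedom and $\alpha\le-\nu$.\hfill\qedsymbol
\end{example}

\section*{Concluding Remarks}

For the laws covered by the theorems of Pr\'ekopa and Borell, eventual convexity of a separable constraint can be established from the marginals alone. For log-concave laws with the usual marginals, the unknown dependence costs at most a factor of order $\log m$ in the admissible risk, and the exponent of this logarithm is optimal over the class.

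We have not optimized the numerical constants, and we have not determined the exact rate for each fixed marginal law. For the marginals in the proof of Theorem~\ref{thm:lower}, whose tails are of order $e^{-t^k}$ on the logarithmic scale, our bounds leave a gap between $(\log m)^{-1}$ and $(\log m)^{-1+1/k+o(1)}$. The method also relies on separability, through the sign of the mixed derivatives of $F$. Constraints with a random technology matrix are therefore outside its scope.

\end{document}
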